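\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\calt}{\circlearrowright}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Free Subordination Homomorphisms\\ without the $\Sigma$-Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arizmendi and Hasebe showed that the multiplicative subordination maps $\B_\sigma$, on the positive half-line (with $\sigma\neq\delta_0$) or on the unit circle, are homomorphisms for free multiplicative convolution and compose according to monotone convolution. We obtain each property by one substitution in the subordination equations which define $\B_\sigma$. The proof needs no $\Sigma$-transform and no approximation, and the same lines cover the half-line and the circle, vanishing means included. The additive analogue on the real line follows in the same way.
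\end{abstract}

Mathematics Subject Classification 2020: 46L54

Keywords: Free subordination, Belinschi--Nica semigroup, monotone convolution

\section{Introduction}

In \cite{AH16}, Arizmendi and Hasebe studied the map $\B_\sigma$ which sends a probability measure $\mu$ to the \emph{multiplicative subordination} measure in the decomposition
\begin{equation}\label{decomp}
\sigma\boxtimes\mu=\sigma\calt\B_\sigma(\mu).
\end{equation}
Here $\boxtimes$ and $\calt$ are the free and monotone multiplicative convolutions. More precisely, the $\eta$-transform of $\B_\sigma(\mu)$ is the subordination function of $\sigma\boxtimes\mu$ with respect to $\sigma$; see Theorem \ref{sub} and Remark \ref{choice}. They identified the Belinschi--Nica semigroup \cite{BN08} with the family of maps $\B_\sigma$ given by $\sigma=\frac{t}{1+t}\delta_0+\frac1{1+t}\delta_{1+t}$, and they extended its two basic properties to general $\sigma$.

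\begin{theorem}[{\cite[Theorem 1.1]{AH16}}]\label{main1}
Suppose that $\mu,\mu_1,\mu_2,\sigma,\sigma_1,\sigma_2$ are probability measures, either all on the unit circle $\tor$, or all on $\R_+=[0,\infty)$ with $\sigma,\sigma_1,\sigma_2\neq\delta_0$. Then
\begin{align}
\B_\sigma(\mu_1\boxtimes\mu_2)&=\B_\sigma(\mu_1)\boxtimes\B_\sigma(\mu_2),\label{hom}\\
\B_{\sigma_1}(\B_{\sigma_2}(\mu))&=\B_{\sigma_2\calt\sigma_1}(\mu).\label{comp}
\end{align}
\end{theorem}

The purpose of this paper is to give a simpler proof of this theorem.

The proof in \cite{AH16} starts from the subordination theorem and passes to the transform $\Sigma_\mu(z)=\eta_\mu^{-1}(z)/z$. It uses the local invertibility of $\eta_\mu$, the multiplicativity of $\Sigma$, and the formula $\Sigma_{\B_\sigma(\mu)}=\Sigma_\mu\circ\eta_\sigma$. Given these facts the computation is short. On the circle, however, $\eta_\mu$ has no inverse near $0$ when the mean of $\mu$ vanishes, so a second argument is required. For that case \cite{AH16} points to the modified $S$-transform of \cite{RS07} or to an approximation, without giving details.

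We dispense with the three facts about $\Sigma$ and with the second argument. Put $h_\mu(z)=\eta_\mu(z)/z$. At each point $z$, the number $u=\eta_{\B_\sigma(\mu)}(z)$ is the only solution of
\[
u=z\,h_\mu\big(z\,h_\sigma(u)\big).
\]
The measure $\sigma$ enters this equation only through the scalar $c=h_\sigma(u)$. Identity \eqref{hom} follows on multiplying the subordination equations by $c$, and \eqref{comp} follows from the rule for $h_{\sigma_2\calt\sigma_1}$. We never divide by a value of $h$, so vanishing means play no role.

The only result about $\boxtimes$ which we use is the subordination theorem for a single pair of measures, and this is already needed to define $\B_\sigma$. On the half-line we quote it. On the circle we also recall a direct proof, to show that no approximation is concealed there.

The argument carries over to the \emph{additive subordination} $\A_\sigma(\mu)$, which is determined by $\sigma\boxplus\mu=\sigma\rhd\A_\sigma(\mu)$.

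\begin{theorem}[{\cite[Theorem 1.3]{AH16}}]\label{main2}
If $\mu,\mu_1,\mu_2,\sigma,\sigma_1,\sigma_2$ are probability measures on $\R$, then
\[
\A_\sigma(\mu_1\boxplus\mu_2)=\A_\sigma(\mu_1)\boxplus\A_\sigma(\mu_2),\qquad
\A_{\sigma_1}(\A_{\sigma_2}(\mu))=\A_{\sigma_2\rhd\sigma_1}(\mu).
\]
\end{theorem}

Our tools are known. Subordination is due to Voiculescu \cite{V93} and Biane \cite{Bi98}, and its description by fixed points to Belinschi and Bercovici \cite{BB07}; see also \cite{CG11}. Lenczewski \cite{L08} introduced $\B_\sigma(\mu)$ as the s-free multiplicative convolution, and the equations \eqref{pair} below can be written in terms of his orthogonal convolution. In the additive case, Nica \cite{N09} obtained the homomorphism property for distributions with all moments. The closest precedent for our method that we know is the work of Davis, Jekel and Wang \cite{DJW21}, who treat additive convolution identities of \cite{JL20} through systems of fixed-point equations. Arizmendi, Hasebe and Kitagawa \cite{AHK} have since extended the half-line case of Theorem \ref{main1} by allowing $\mu$ and one of $\mu_1,\mu_2$ to be measures on $\R$. We do not treat that extension, nor the differential equations of \cite{AH16}.

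Section \ref{sec2} fixes notation and states the subordination theorems. Theorem \ref{main1} is proved in Section \ref{sec3}, followed by two examples, and Theorem \ref{main2} in Section \ref{sec4}. Section \ref{sec5} contains the direct proof of subordination on the circle; a reader who accepts that theorem may skip it.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
\begin{enumerate}[\rm(1)]
\item $\disc$ is the open unit disc and $\comp^+$ is the open upper half-plane.
\item We write $\PP(I)$ for the Borel probability measures on $I$.
\item The symbols $(\PP,\Omega)$ stand for either one of
\[
\big(\PP(\R_+)\setminus\{\delta_0\},\ (-\infty,0)\big)
\qquad\text{and}\qquad
\big(\PP(\tor),\ \disc\big).
\]
\end{enumerate}

\subsection{Multiplicative convolutions on $\R_+$ and $\tor$}
For $\mu\in\PP$ and $z\in\Omega$, let
\begin{equation}\label{defh}
M_\mu(z)=\int\frac{\mu(dx)}{1-zx},\qquad
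h_\mu(z)=\frac1{M_\mu(z)}\int\frac{x\,\mu(dx)}{1-zx}.
\end{equation}
The \emph{$\eta$-transform} $\eta_\mu(z)=zh_\mu(z)=1-1/M_\mu(z)$ maps $\Omega$ into itself and determines $\mu$. On the half-line $h_\mu>0$, and on the circle $|h_\mu|\le1$ by the Schwarz lemma. Hence, in both cases, \emph{multiplication by a value of $h_\mu$ maps $\Omega$ into $\Omega$}. This makes all the substitutions below legitimate.

The set $\PP$ is closed under $\boxtimes$ and $\calt$. Monotone convolution is characterized by $\eta_{\sigma_2\calt\sigma_1}=\eta_{\sigma_2}\circ\eta_{\sigma_1}$ \cite{Be05,F09}, that is,
\begin{equation}\label{chain}
h_{\sigma_2\calt\sigma_1}(w)=h_{\sigma_1}(w)\,h_{\sigma_2}(\eta_{\sigma_1}(w)),\qquad w\in\Omega.
\end{equation}
Free convolution is described by the subordination theorem.

\begin{theorem}[\cite{Bi98,BB07}]\label{sub}
Let $\sigma,\mu\in\PP$. There are measures $\B_\sigma(\mu),\B_\mu(\sigma)\in\PP$ such that, for every $z\in\Omega$, the numbers $u=\eta_{\B_\sigma(\mu)}(z)$ and $v=\eta_{\B_\mu(\sigma)}(z)$ satisfy
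\begin{gather}
u=zh_\mu(v),\qquad v=zh_\sigma(u),\label{pair}\\
\eta_{\sigma\boxtimes\mu}(z)=\eta_\sigma(u)=\eta_\mu(v).\label{common}
\end{gather}
\end{theorem}

For this formulation see \cite[Theorem 2.5]{BWZ} on $\R_+$ and \cite[Theorem 2.2]{BBH23} on $\tor$. We call $(u,v)$ the \emph{subordination pair of $(\sigma,\mu)$ at $z$}. By \eqref{pair}, the common value in \eqref{common} is $zh_\sigma(u)h_\mu(v)$, and so
\begin{equation}\label{prod}
h_{\sigma\boxtimes\mu}(z)=h_\sigma(u)\,h_\mu(v).
\end{equation}
Eliminating $v$ from \eqref{pair}, we see that $\rho=\B_\sigma(\mu)$ satisfies
\begin{equation}\label{key}
h_\rho(z)=h_\mu\big(z\,h_\sigma(\eta_\rho(z))\big),\qquad z\in\Omega.
\end{equation}
On the circle, \eqref{chain}, \eqref{prod} and \eqref{key} hold at the origin by continuity. On the half-line, $\delta_0\boxtimes\mu=\delta_0$ for every $\mu$, and accordingly $\B_\sigma(\delta_0)=\delta_0$.

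\subsection{Additive convolutions}
For $\mu\in\PP(\R)$ and $z\in\comp^+$, let
\[
F_\mu(z)=\Big(\int\frac{\mu(dx)}{z-x}\Big)^{-1},\qquad k_\mu(z)=F_\mu(z)-z.
\]
The function $F_\mu$ determines $\mu$, and $\operatorname{Im}k_\mu\ge0$. Monotone convolution is characterized by $F_{\sigma_2\rhd\sigma_1}=F_{\sigma_2}\circ F_{\sigma_1}$. The additive subordination theorem \cite{V93,Bi98,BB07} states that, for $\sigma,\mu\in\PP(\R)$, there are $\A_\sigma(\mu),\A_\mu(\sigma)\in\PP(\R)$ such that $u=F_{\A_\sigma(\mu)}(z)$ and $v=F_{\A_\mu(\sigma)}(z)$ satisfy
\begin{equation}\label{addsub}
F_{\sigma\boxplus\mu}(z)=F_\sigma(u)=F_\mu(v)=u+v-z,\qquad z\in\comp^+.
\end{equation}

\section{The main result: Multiplicative case}\label{sec3}

\subsection{Proof of Theorem \ref{main1}}
We begin with a standard observation (cf.\ \cite{BB07}).

\begin{lemma}\label{unique}
For $\sigma,\mu\in\PP$ and $z\in\Omega$, the system \eqref{pair} has only one solution in $\Omega^2$. Equivalently, $\eta_{\B_\sigma(\mu)}(z)$ is the only $u\in\Omega$ with $u=zh_\mu(zh_\sigma(u))$.
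\end{lemma}

\begin{proof}
On the circle, $|zh_\mu(zh_\sigma(w))|\le|z|<1$. By Rouch\'e's theorem, $w-zh_\mu(zh_\sigma(w))$ has exactly one zero in $\disc$, counted with multiplicity.

On the half-line, $\eta$-transforms are strictly increasing by \eqref{defh}, and $h_\sigma$ is nondecreasing, since $w^2h_\sigma'(w)=M_\sigma(w)^{-2}\int(1-wx)^{-2}\sigma(dx)-1\ge0$ by Cauchy--Schwarz. Suppose that $(u,v)$ and $(u',v')$ are solutions with $u<u'$. Then $v\ge v'$, because $z<0$. But \eqref{pair} also gives $\eta_\mu(v)=\eta_\sigma(u)<\eta_\sigma(u')=\eta_\mu(v')$, a contradiction.
\end{proof}

If $\mu_1$ or $\mu_2$ is $\delta_0$, both sides of \eqref{hom} are $\delta_0$, and likewise for $\mu$ in \eqref{comp}. So let all the measures belong to $\PP$, and fix $z\in\Omega$.

\begin{proof}[Proof of \eqref{hom}]
Put $\rho_j=\B_\sigma(\mu_j)$, $u=\eta_{\rho_1\boxtimes\rho_2}(z)$ and $c=h_\sigma(u)$. Let $(a_1,a_2)$ be the subordination pair of $(\rho_1,\rho_2)$ at $z$. Since $\eta_{\rho_j}(a_j)=u$, formula \eqref{key} reads
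\[
h_{\rho_j}(a_j)=h_{\mu_j}(ca_j),\qquad j=1,2.
\]
The equations for $(a_1,a_2)$, multiplied by $c$, thus become $ca_1=cz\,h_{\mu_2}(ca_2)$ and $ca_2=cz\,h_{\mu_1}(ca_1)$. By Lemma \ref{unique}, $(ca_1,ca_2)$ is the subordination pair of $(\mu_1,\mu_2)$ at $cz$. Using \eqref{prod} twice, we get
\[
u=z\,h_{\rho_1}(a_1)h_{\rho_2}(a_2)
=z\,h_{\mu_1}(ca_1)h_{\mu_2}(ca_2)
=z\,h_{\mu_1\boxtimes\mu_2}\big(z\,h_\sigma(u)\big).
\]
Hence $u=\eta_{\B_\sigma(\mu_1\boxtimes\mu_2)}(z)$ by Lemma \ref{unique}.
\end{proof}

\begin{proof}[Proof of \eqref{comp}]
Put $\rho=\B_{\sigma_2}(\mu)$ and let $(u,v)$ be the subordination pair of $(\sigma_1,\rho)$ at $z$. Thus $u=\eta_{\B_{\sigma_1}(\rho)}(z)$, $v=zh_{\sigma_1}(u)$ and $\eta_\rho(v)=\eta_{\sigma_1}(u)$. By \eqref{key} and \eqref{chain},
\[
u=z\,h_\rho(v)
=z\,h_\mu\big(z\,h_{\sigma_1}(u)\,h_{\sigma_2}(\eta_{\sigma_1}(u))\big)
=z\,h_\mu\big(z\,h_{\sigma_2\calt\sigma_1}(u)\big).
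\]
Hence $u=\eta_{\B_{\sigma_2\calt\sigma_1}(\mu)}(z)$ by Lemma \ref{unique}.
\end{proof}

\subsection{Examples}

\begin{example}
Suppose that $h_\sigma$ is a constant $c$. This happens for point masses, for Poisson kernels on $\tor$, and for the Haar measure, where $c=0$. Then \eqref{key} reduces to $h_{\B_\sigma(\mu)}(z)=h_\mu(cz)$, as noted for Poisson kernels in \cite{AH16}. The proof of \eqref{hom} treats a general $\sigma$ like these examples, with a constant $c$ which depends on the point $z$ but is the same for both factors.
\end{example}

\begin{example}
Let $\sigma=\frac12(\delta_1+\delta_{-1})\in\PP(\tor)$, so that $\eta_\sigma(z)=z^2$. The rotation of $\B_\sigma(\mu)$ by the angle $\pi$ also satisfies \eqref{decomp}. The rotated map sends $\delta_1$ to $\delta_{-1}$, so it is not a homomorphism. Thus, when the mean of $\sigma$ vanishes, \eqref{decomp} alone is not a sufficient definition of $\B_\sigma$.
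\end{example}

\begin{remark}\label{choice}
The measure in Theorem \ref{sub} is the one intended in \cite{AH16}. On $\R_+$, and on $\tor$ when $\sigma$ has nonzero mean, it is the only solution of \eqref{decomp}, because $\eta_\sigma$ is injective on $(-\infty,0)$ or near $0$, respectively. On $\tor$, comparison of Taylor coefficients in \eqref{pair} shows that each moment of $\B_\sigma(\mu)$ is a polynomial in the moments of $\sigma$ and $\mu$. So when the mean of $\sigma$ vanishes, $\B_\sigma(\mu)$ is the solution of \eqref{decomp} selected by the approximation suggested in \cite{AH16}. The proof above does not use this continuity.
\end{remark}

\section{The main result: Additive case}\label{sec4}

\begin{proof}[Proof of Theorem \ref{main2}]
We repeat the argument with sums in place of products. Fix $z\in\comp^+$. By \eqref{addsub}, the additive subordination pair $(u,v)$ of $(\sigma,\mu)$ at $z$ satisfies
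\[
u=z+k_\mu(v),\qquad v=z+k_\sigma(u),\qquad k_{\sigma\boxplus\mu}(z)=k_\sigma(u)+k_\mu(v).
\]
The first two equations have only one solution in $(\comp^+)^2$. Indeed, the self-map $w\mapsto z+k_\mu(z+k_\sigma(w))$ of $\comp^+$ has imaginary part at least $\operatorname{Im}z$, so it is not the identity, and by the Schwarz lemma it has at most one fixed point. The same two equations show that $\rho=\A_\sigma(\mu)$ satisfies
\begin{equation}\label{addkey}
k_\rho(w)=k_\mu\big(w+k_\sigma(F_\rho(w))\big),\qquad w\in\comp^+.
\end{equation}

For the first identity, put $\rho_j=\A_\sigma(\mu_j)$, $u=F_{\rho_1\boxplus\rho_2}(z)$ and $c=k_\sigma(u)$, and let $(a_1,a_2)$ be the pair of $(\rho_1,\rho_2)$ at $z$. By \eqref{addkey}, $k_{\rho_j}(a_j)=k_{\mu_j}(a_j+c)$. Hence $(a_1+c,a_2+c)$ is the pair of $(\mu_1,\mu_2)$ at $z+c$, and
\[
u=z+k_{\mu_1}(a_1+c)+k_{\mu_2}(a_2+c)=z+k_{\mu_1\boxplus\mu_2}\big(z+k_\sigma(u)\big).
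\]
By uniqueness, $u=F_{\A_\sigma(\mu_1\boxplus\mu_2)}(z)$.

For the second identity, put $\rho=\A_{\sigma_2}(\mu)$ and let $(u,v)$ be the pair of $(\sigma_1,\rho)$ at $z$. Since $F_\rho(v)=F_{\sigma_1}(u)$, formula \eqref{addkey} gives
\[
u=z+k_\mu\big(z+k_{\sigma_1}(u)+k_{\sigma_2}(F_{\sigma_1}(u))\big)
=z+k_\mu\big(z+k_{\sigma_2\rhd\sigma_1}(u)\big).
\]
By uniqueness, $F_{\A_{\sigma_1}(\rho)}(z)=u=F_{\A_{\sigma_2\rhd\sigma_1}(\mu)}(z)$.
\end{proof}

\section{Multiplicative subordination on $\tor$ from freeness}\label{sec5}

We derive Theorem \ref{sub} on the circle from the definition of freeness, for arbitrary means. The method is Haagerup's \cite{H97}.

The Rouch\'e argument in Lemma \ref{unique} does not depend on Theorem \ref{sub}. It gives, for each $z\in\disc$, a unique solution $(u,v)$ of \eqref{pair}. This solution is analytic in $z$ because the zero is simple, and $|u|,|v|\le|z|$. By the Herglotz representation, $u$ and $v$ are therefore $\eta$-transforms of measures on $\tor$. Put
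\[
s=zh_\sigma(u)h_\mu(v)=\eta_\sigma(u)=\eta_\mu(v).
\]
It remains to show that $\eta_{\sigma\boxtimes\mu}(z)=s$.

Let $X,Y$ be free unitaries with distributions $\sigma,\mu$ under a state $\varphi$, so that $XY$ has distribution $\sigma\boxtimes\mu$. By \eqref{defh}, the elements
\[
P=(1-uX)^{-1}(X-h_\sigma(u)),\qquad Q=(Y-h_\mu(v))(1-vY)^{-1}
\]
have mean zero. They satisfy $1+uP=(1-s)(1-uX)^{-1}$ and $1+vQ=(1-s)(1-vY)^{-1}$. Moreover, \eqref{pair} and $uv=zs$ give
\begin{align*}
(1-uX)(1-zPQ)(1-vY)&=(1-uX)(1-vY)-z(X-h_\sigma(u))(Y-h_\mu(v))\\
&=(1-s)(1-zXY).
\end{align*}
Since $\|P\|,\|Q\|\le2/(1-|z|)$, for small $z$ we obtain
\[
(1-s)(1-zXY)^{-1}=(1+vQ)\Big(\sum_{n\ge0}z^n(PQ)^n\Big)(1+uP).
\]
Apart from the term $1$, every term on the right is a multiple of an alternating word in $P$ and $Q$, and so has mean zero by freeness. Thus $(1-s)M_{\sigma\boxtimes\mu}(z)=1$, that is, $\eta_{\sigma\boxtimes\mu}(z)=s$. By analyticity this holds on all of $\disc$. \qed

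\end{document}
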